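\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\usepackage[sf,bf]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\fs}{f_\star}

\title{\textbf{\textsf{Scale-Insensitive Neural Network Consistency:\\
A Correction and a Short Proof}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
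This paper re-examines the consistency theorem of \citet{F25} for least squares
over neural networks with unbounded weights. First, we show that the theorem is
false as stated, even for ReLU networks, so it cannot be proved at full strength.
Second, we give a short proof of a corrected theorem with the same rate and
confidence level, for every $s>d/2$, every absolutely continuous design, and
unrestricted weights. The correction requires a piecewise linear activation,
sufficient depth, a clipped output, and width at most $\sqrt n/\log n$. It covers
approximate minimizers, and in that form none of the four conditions can be
deleted. Its statistical part consists of two exponential moments and a count of
sign patterns. Third, we show that the accompanying limit theorems fail under
every deterministic normalization, unless their limits are zero.
\end{abstract}

\section{Introduction}

Neural networks are usually trained without bounds on their weights, and a
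statistical theory of the fitted network should allow for this. \citet{FLM21}
developed such a theory for ReLU networks with bounded outputs. \citet{HG20} and
\citet{FFL24} proposed significance tests based on the derivatives of a fitted
network. \citet{F25} aims to join the two subjects, assuming only a Lipschitz
activation and a bound on the network's second moment. Its Theorem~1, which we
take as its main theorem, is a high-probability error bound for least squares.
Its Theorems~2--4 are limit laws for the estimator and for a test statistic.

These statements do not hold as printed. We therefore cannot give a simpler proof
of the main theorem at its stated strength. We disprove it, prove a corrected
version by an elementary argument, and test each added hypothesis with a
counterexample. We then show that the correction does not restore the limit law
for the estimator.

The closest valid results are those of \citet{FLM21} and
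\citet[Chapter~11]{GKKW02}. The former combine concentration for suprema,
contraction, chaining and localization. The latter use a uniform relative
deviation inequality. A third route is the offset Rademacher complexity of
\citet{LRS15}; see \citet{JWYZ26} for a recent survey. When the weights are
unbounded, these routes normally pass from sign patterns to pseudo-dimension
\citep{BHLM19}, and from pseudo-dimension to covering numbers. They also import an
approximation theorem.

Our proof saves work in three places. First, we round the \emph{output} of the
network. The rounded class is finite on any sample, and sign patterns count it
directly, so neither pseudo-dimension nor a covering theorem is needed. Second, a
two-point inequality inside an exponential moment gives the rate and the tail
bound together. This replaces concentration for suprema, contraction, chaining
and peeling. Third, large weights let two layers select the cell of a partition
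that contains the input. Approximation then reduces to evaluating one fixed
polynomial, and we prove it in full. The external inputs are Hoeffding's lemma,
Warren's bound on polynomial sign patterns, and local polynomial approximation in
Sobolev spaces. None of them concerns networks or empirical processes.

The ingredients have clear precedents. Our exponential moment is a variant of
offset symmetrization \citep{LRS15}, with conditioning on a doubled sample as in
\citet{VC71} and \citet{C07}. The count is that of \citet{BMM98}, with rounding
treated as one more layer. The adaptive partition is due to \citet{BS67}. The
squaring network is the construction of \citet{Y17} in the wide form of
\citet{LSYZ21}, and similar cell selection appears in \citet{PV18}. Lower bounds
by counting affine pieces go back to \citet{T16}, \citet{Y17} and \citet{SS17}, and
the infinite capacity of the sine is classical \citep{AB99}. We claim no new rate:
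\citet{Yang24} and \citet{N26} obtain sharper approximation and regression bounds,
respectively. Our contribution is the short assembly of these ideas and the
refutations.

Section~\ref{sec:setting} sets out the model and the original claim.
Section~\ref{sec:main} states the results, and Section~\ref{sec:end} concludes. The
appendices contain the proofs and the results we quote.

\section{Framework and Preliminaries}\label{sec:setting}

\subsection{Regression Framework and Regularity Conditions}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$Y=\fs(X)+\varepsilon$ and $X$ has law $P$ on $\X=[-1,1]^d$. The norm of $L^2(P)$
is written $\|\cdot\|$, and $y_+=\max(y,0)$ is the ReLU.

\begin{assumption}[Data and Target]\label{ass}
\leavevmode
\begin{enumerate}[label=\alph*.]
\item $P$ is absolutely continuous, $|Y|\le B$, and $\E[\varepsilon\mid X]=0$.
\item $\fs\in H^s(\X)$ for some $s>d/2$, and $\|\fs\|^2\le M$.
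\end{enumerate}
\end{assumption}

\citet{F25} also assumes that $\varepsilon$ has a density and is independent of
$X$, and that $\|\fs\|_\infty+\sum_j\|\partial_j\fs\|_\infty\le2M$. Our upper bound
does not use these conditions. Our counterexamples satisfy them, since they all use
the \emph{uniform model}: $X$ and $\varepsilon$ are independent and uniform on $\X$
and $[-1,1]$, $B=2$, $M=4$, and $\fs(x)$ is either $0$ or $x_1^2$.

\subsection{Network Architecture and Estimation}

\begin{definition}[Networks and Minimizers]
Fix an activation $\psi$ with Lipschitz constant $L$, and a depth $D$ (denoted
$L_d$ in \citealp{F25}). Let $\Net_H$ be the functions on $\X$ computed by fully
connected networks with $D$ hidden layers of $H$ units, an affine output, and
arbitrary real weights and biases. Put
\[
\F_H=\{f\in\Net_H:\|f\|^2\le M\},\qquad
\Ln(f)=\frac1n\sum_{i=1}^n\bigl(Y_i-f(X_i)\bigr)^2 .
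\]
An \emph{$\eta$-minimizer} is a measurable estimator $\hat f_n\in\F_H$ with
$\Ln(\hat f_n)\le\inf_{\F_H}\Ln+\eta$. Its \emph{clipped version} is
$\bar f_n=\max\{-B,\min\{\hat f_n,B\}\}$.
\end{definition}

Least squares is the case $\eta=0$. For $\eta>0$ an $\eta$-minimizer always exists:
take the first suitable element of a countable uniformly dense subset of $\F_H$.

\subsection{The Original Claim}

For widths $H=H_n$, write $r_n=H_nL^D/\sqrt n$. Theorem~1 of \citet{F25} asserts the
following for any Lipschitz $\psi$ and any fixed depth. If $H_n\to\infty$ and
$r_n\to0$, then with probability at least $1-e^{-(H_nL^D)^2}$ the least squares
estimator satisfies
\begin{equation}\label{eq:claim}
\|\hat f_n-\fs\|\le C\bigl(\sqrt{r_n}+H_n^{-s/d}\bigr),
\end{equation}
where $C$ depends only on $s$, $d$ and $\|\fs\|_{H^s}$.

The argument given there relies on a bound $Cr_n$ for the Rademacher complexity of
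$\F_{H_n}$. For the ReLU and $H_n\ge3$, that complexity is infinite. Indeed, three
units form a tent in the variable $x_1$, of any height and sign, centered at the
first observation. If the tent is narrow enough, it lies in $\F_{H_n}$ and vanishes
at all other observations.

\section{Inference for Networks with Unbounded Weights}\label{sec:main}

\subsection{Consistency}

\begin{theorem}[Corrected Consistency]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\psi$ be continuous and piecewise linear, with
finitely many pieces, and not affine. Let $\hat f_n$ be an $\eta$-minimizer over
$\F_H$.
\begin{enumerate}[label=\alph*.]
\item Fix $t>0$ and $f_0\in\F_H$ with $\|f_0\|_\infty\le B$. With probability at
least $1-2e^{-t}$,
\begin{equation}\label{eq:oracle}
\|\bar f_n-\fs\|^2\le 8\|f_0-\fs\|^2+4\eta+C_0B^2\,\frac{H^2\log(2nH)+t}{n},
\end{equation}
where $C_0$ depends only on $d$, $D$ and $\psi$.
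\item Suppose also that $D\ge D_0:=3+\lceil s\rceil\lceil s/(2d)\rceil$, $n\ge3$,
$H=H_n\le\sqrt n/\log n$, and $\eta\le r_n$. With probability at least
$1-e^{-(H_nL^D)^2}$,
\[
\|\bar f_n-\fs\|\le C\left(\sqrt{\frac{H_nL^D}{\sqrt n}}+H_n^{-s/d}\right),
\]
where $C$ depends only on $s$, $d$, $\|\fs\|_{H^s}$, $B$, $D$ and $\psi$.
\end{enumerate}
\end{theorem}

Part (b) differs from the original claim in the conditions on activation, depth,
clipping and width, and in allowing $C$ to depend on $B$, $D$ and $\psi$. Two of
these conditions are implicit in the appendix of \citet{F25}, whose approximation
and complexity lemmas are stated for the ReLU and whose concentration step uses a
uniform bound on the networks. That appendix also assumes a bounded density, which
we do not need. The width condition admits the choice $H_n\asymp n^{d/(2d+4s)}$ that
minimizes the bound.

The proof uses only that $\hat f_n\in\Net_H$ and $\Ln(\hat f_n)\le\Ln(f_0)+\eta$.
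It therefore also covers minimization over all of $\Net_H$, which requires no
knowledge of $P$. It likewise covers minimization over networks bounded by $B$, where
clipping has no effect.

\begin{proposition}[Counterexamples]\label{prop:counter}
Consider the uniform model, with $H_n\to\infty$ and $r_n\to0$.
\begin{enumerate}[label=\alph*.]
\item \emph{Depth.} Let $\psi$ be the ReLU, $\fs=x_1^2$, $s>2dD$, and
$H_n^{8D+2}=o(n)$. For every $C$ and all large $n$, no element of $\Net_{H_n}$,
clipped or not, satisfies \eqref{eq:claim}.
\item \emph{Activation.} Let $\psi=\sin$ and $\fs=0$. For large $n$, an exact
minimizer almost surely does not exist. For every $\eta>0$, some $\eta$-minimizer
has $\|\bar f_n-\fs\|=c_D$, where $c_D>0$ depends only on $D$.
\item \emph{Clipping.} Let $\psi$ be the ReLU, $\fs=0$, and
$H_n=o(\sqrt n/\log n)$. Some $r_n$-minimizers have $\|\hat f_n-\fs\|\to2$ in
probability.
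\item \emph{Width.} Let $\psi$ be the ReLU, $\fs=0$, $D\ge31$, and
$H_n=\lceil\sqrt n(\log n)^{-1/5}\rceil$. Some $r_n$-minimizers have
$\|\bar f_n-\fs\|\to1$ in probability.
\end{enumerate}
\end{proposition}

Part (a) disproves the original theorem at every depth, however the network is
chosen. Together, the four parts show that deleting any one of the four conditions
makes Theorem~\ref{thm:main}(b) false.

\subsection{Asymptotic Distribution of Test Statistics}

Theorem~2 of \citet{F25} asserts that $(\hat f_n-\fs)/U_n$ converges in law in
$L^2(P)$ to $h^{(\max)}$. Here $h^{(\max)}$ maximizes a centered Gaussian process
$(G_f)_{f\in\F}$ with covariance $4\E[\varepsilon^2]\,\E[f_1(X)f_2(X)]$. That paper
defines neither the normalization $U_n=U(C',\epsilon_n)$ nor the index set $\F$, so
we allow any deterministic $U_n>0$ and any $\F\subset L^2(P)$.

\begin{theorem}[No Nonzero Limit]\label{thm:limit}
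Consider the uniform model with $\fs=x_1^2$, ReLU networks of any fixed depth,
$H_n\to\infty$, and $H_n^{8D+2}=o(n)$. Let $\hat f_n$ be any $1/n$-minimizers, exact
minimizers included. If $(\hat f_n-\fs)/U_n$ or $(\bar f_n-\fs)/U_n$ converges in
law in $L^2(P)$, then the limit is zero almost surely.
\end{theorem}

If $h^{(\max)}=0$ almost surely, then each $G_f$ is almost surely at most $G_0=0$.
This forces $\F=\{0\}$. The claimed limit law thus fails for every nontrivial index
set, even under the hypotheses of Theorem~\ref{thm:main}. \citet{S14} proves a
similar degeneracy for kernel density estimators.

Theorems~3 and~4 of \citet{F25} are deduced from that limit law. They concern
$\T_j[f]=\int(\partial_jf)^2\,dP$ and its sample version, and assert that
$U_n^{-2}\T_j[\hat f_n]$ converges in law to $\T_j[h^{(\max)}]$ when $\T_j[\fs]=0$.
The proof of Theorem~4 there takes $\T_j$ to be bounded on $\F$, so the asserted
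limit is a bounded random variable. The identity activation, which the hypotheses
permit, shows that such a limit can only be zero.

\begin{proposition}[Test Statistic]\label{prop:test}
In the uniform model with $\fs=0$ and $\psi(y)=y$, let $\hat f_n$ be the least squares
estimator. Every limit in law of $U_n^{-2}\T_j[\hat f_n]$, in the population or the
sample version, has the form $c\chi_1^2$ with $0\le c<\infty$.
\end{proposition}

\section{Conclusion}\label{sec:end}

The consistency theorem of \citet{F25} is false as printed. Its rate and confidence
level hold under four additional conditions, and the proof needs only rounding,
counting, Hoeffding's lemma and an explicit approximation. The limit law for the
estimator fails even under those conditions.

We have not determined the smallest admissible depth or the exact logarithmic
restriction on the width, and we have not treated smooth activations such as $\tanh$.
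Parts (c) and (d) of Proposition~\ref{prop:counter} concern approximate minimizers.
They leave open whether clipping and the width condition are needed for exact ones.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For part (a), divide $Y$, all functions, $\sqrt M$ and $\sqrt\eta$ by $B$. We may
then assume $B=1$, so that $|\fs(X)|=|\E[Y\mid X]|\le1$. For a function $g$, write
$h=g-\fs$ and
\[
\En(g)=\Ln(g)-\Ln(\fs)=\frac1n\sum_{i=1}^n\bigl(h(X_i)^2-2\varepsilon_ih(X_i)\bigr).
\]

\noindent\textbf{Step 1: Rounding and Counting}

Let $\kappa(y)$ be the point of $\{-1,-1+2/n,\dots,1\}$ nearest to $y$, with ties
rounded down. Put $\G=\{\kappa\circ f:f\in\Net_H\}$ and
$\hat g=\kappa\circ\hat f_n$. Then $|\hat g-\bar f_n|\le1/n$. Since clipping does
not increase the loss,
\begin{equation}\label{eq:round}
\En(\hat g)\le\En(\hat f_n)+\frac4n,\qquad
\|\bar f_n-\fs\|^2\le\|\hat g-\fs\|^2+\frac4n .
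\end{equation}

Fix $2n$ inputs. Let $p$ be the number of breakpoints of $\psi$, and let $W=O(H^2)$
be the number of parameters. We partition the parameter space $\R^W$ one layer at a
time, counting the output as layer $D+1$. Suppose that on each current cell the
pre-activations of layer $l$, at the fixed inputs, are polynomials of degree at most
$l$ in the parameters. For $l=1$ this holds with a single cell. If $l\le D$, split
each cell according to which pre-activations exceed which breakpoints. On each new
cell, every activation of layer $l$ acts as a fixed affine map, so the hypothesis
holds for $l+1$. If $l=D+1$, split instead at the $n$ thresholds of $\kappa$. The
rounded outputs are then constant on each cell.

Each split uses at most $2n^2pH$ polynomials of degree at most $D+1$. By
\eqref{eq:warren}, the number of restrictions of $\G$ to the $2n$ inputs is at most
\begin{equation}\label{eq:count}
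N:=\bigl(22n^2pH(D+1)\bigr)^{W(D+1)},\qquad\text{and}\quad
\log N=O\bigl(H^2\log(2nH)\bigr).
\end{equation}

\noindent\textbf{Step 2: An Exponential Moment for the Estimator}

Let $X_1',\dots,X_n'$ be a fresh sample from $P$. For $g\in\G$, set
\[
S(g)=\frac1{16}\sum_{i=1}^n\bigl(h(X_i')^2-4h(X_i)^2+8\varepsilon_ih(X_i)\bigr).
\]
Condition on the unordered pairs $\{X_i,X_i'\}$. The triples
$(X_i,X_i',\varepsilon_i)$ remain independent, and the two orders of each pair are
equally likely. Fix $g$ and $i$, and put $a=h(X_i)^2/16$ and $b=h(X_i')^2/16$. Both
lie in $[0,1/4]$. The $i$th term of $S(g)$ is $b-4a+\varepsilon_ih(X_i)/2$. By
\eqref{eq:hoeffding}, the mean of its exponential over $\varepsilon_i$ is at most
$e^{b-2a}$. Averaging over the two orders gives
\[
\frac{e^{b-2a}+e^{a-2b}}2=e^{-(a+b)/2}\cosh\frac{3(a-b)}2
\le\exp\Bigl(-\frac{a+b}2+\frac98(a-b)^2\Bigr)\le1,
\]
because $(a-b)^2\le(a+b)/4$. Hence $e^{S(g)}$ has conditional mean at most $1$.

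Now $S(g)$ depends only on the restriction of $g$ to the $2n$ points, and the
conditioning fixes these points. Summing over the at most $N$ restrictions gives
$\E e^{S(\hat g)}\le N$. The mean of $S(\hat g)$ given the original data is
$\frac n{16}(\|\hat g-\fs\|^2-4\En(\hat g))$. By Jensen's and Markov's inequalities,
with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:key}
\|\hat g-\fs\|^2\le4\En(\hat g)+\frac{16(\log N+t)}n .
\end{equation}

\noindent\textbf{Step 3: An Exponential Moment for the Comparison Function}

Let $h=f_0-\fs$ and $z=h(X)^2/8\in[0,1/2]$. Since $e^{5/8}<2$, convexity gives
$e^{5z/4}\le1+2z$. By \eqref{eq:hoeffding},
\[
\E e^{(h(X)^2-2\varepsilon h(X))/8}\le\E e^{5z/4}\le1+2\E z\le e^{\|h\|^2/4}.
\]
By independence and Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:comp}
\En(f_0)\le2\|f_0-\fs\|^2+\frac{8t}n .
\end{equation}

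\noindent\textbf{Step 4: Conclusion}

Combine \eqref{eq:round}, \eqref{eq:key} and \eqref{eq:comp} with
$\En(\hat f_n)\le\En(f_0)+\eta$. With probability at least $1-2e^{-t}$,
\[
\|\bar f_n-\fs\|^2\le8\|f_0-\fs\|^2+4\eta+\frac{16(\log N+3t+2)}n .
\]
With \eqref{eq:count}, this proves (a).

For (b), take $f_0$ from Lemma~\ref{lem:approx} and $t=(H_nL^D)^2+\log2$. The first
term of \eqref{eq:oracle} is $O(H_n^{-2s/d})$, and the second is at most $4r_n$. The
third is $O(H_n^2\log n/n)=O(r_n)$, because $H_n\log n\le\sqrt n$. Taking square
roots completes the proof. \qed

\section{Proof of Proposition~\ref{prop:counter}}

In all four parts $L=1$. We write $X_{i1}$ for the first coordinate of $X_i$.

\medskip\noindent\textbf{(a) Depth.}
By Lemma~\ref{lem:pieces}, every network, clipped or not, is at distance at least
$(H_n+1)^{-2D}/36$ from $\fs$. The hypotheses make both $\sqrt{r_n}$ and
$H_n^{-s/d}$ of order $o(H_n^{-2D})$.

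\medskip\noindent\textbf{(b) Activation.}
Let $\phi$ be the $D$-fold iterate of the sine, divided by its maximum. It is
continuous and $2\pi$-periodic, with range $[-1,1]$. For each integer $k\ge1$, the
function $f_k(x)=\phi(\pi kx_1)$ lies in $\F_{H_n}$ and is unchanged by clipping. Its
norm $c_D>0$ does not depend on $k$.

Almost surely, $1,X_{11}/2,\dots,X_{n1}/2$ are rationally independent. By Kronecker's
theorem, the vectors $(f_k(X_i))_{i\le n}$ are then dense in $[-1,1]^n$, so
$\inf_k\Ln(f_k)=0$. The first $k$ with $\Ln(f_k)\le\eta$ gives the required
$\eta$-minimizer.

An exact minimizer would have to interpolate the data. For large $n$ the number $W$ of
parameters is less than $n$. The attainable vectors $(f(X_i))_{i\le n}$ then lie in a
smooth image of $\R^W$, which is a null set in $\R^n$. Given the inputs,
$(Y_i)_{i\le n}$ has a density, so interpolation has probability zero.

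\medskip\noindent\textbf{(c) Clipping.}
Let $f(x)=c\,(x_1-\max_iX_{i1})_+$, with $c>0$ chosen so that $\|f\|=2$. Then
$f\in\F_{H_n}$ and $\En(f)=0$. Apply \eqref{eq:round} and \eqref{eq:key}, after
rescaling, to any $1/n$-minimizer. The left side of \eqref{eq:key} is nonnegative, so
\[
0\le-\inf_{\F_{H_n}}\En=O_P(H_n^2\log n/n)=o_P(r_n).
\]
Thus $\Ln(f)$ is within $r_n$ of the infimum with probability tending to one. Use $f$
on that event, and any $r_n$-minimizer otherwise.

\medskip\noindent\textbf{(d) Width.}
Here $r_n\sim(\log n)^{-1/5}$. Put $\Lambda=n/r_n^2$ and
\[
\phi(x)=\min\Bigl\{1,\ \min_{i\le n}\bigl(Y_i+\Lambda|x_1-X_{i1}|\bigr)\Bigr\}.
\]
This is a $\Lambda$-Lipschitz function of $x_1$ with values in $[-1,1]$. It equals $1$
outside a set of $P$-measure at most $2n/\Lambda=2r_n^2$. Also $\phi(X_i)=Y_i$ unless
some other $X_{k1}$ lies within $2/\Lambda$ of $X_{i1}$, which has probability at most
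$2r_n^2$. Hence $\E\Ln(\phi)\le8r_n^2$.

By \eqref{eq:syz}, some $f\in\Net_{H_n}$ has
$\|f-\phi\|_\infty=O(\Lambda/(H_n^2\log H_n))=O(r_n)$. We may choose it measurably
among networks with rational weights. For large $n$ it is bounded by $2$, so it lies
in $\F_{H_n}$ and is unchanged by clipping. Moreover $\|f\|\to1$ and
$\Ln(f)=O_P(r_n^2)=o_P(r_n)$. Conclude as in (c). \qed

\section{Proof of Theorem~\ref{thm:limit}}

Let $f_n$ denote $\hat f_n$ or $\bar f_n$, and suppose that $Z_n=(f_n-\fs)/U_n$
converges in law to $Z$. Put $K_n=(H_n+1)^D$.

\medskip\noindent\textbf{Step 1: Size of the Error}

Apply Theorem~\ref{thm:main}(a), taking for $f_0$ the network of
Lemma~\ref{lem:square} with $m=H_n-1$ and depth $D$. It is bounded by $2$, so it is
admissible. Since $H_n^2\log n/n=o(H_n^{-4D})$, we obtain
$\|\bar f_n-\fs\|=O_P(K_n^{-2})$.

\medskip\noindent\textbf{Step 2: Size of the Normalization}

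Let $\Pi_k$ be the orthogonal projection onto the functions that are constant on each
of $k^d$ equal subcubes of $\X$. On almost every line parallel to the first axis,
$f_n-U_n\Pi_kZ_n$ has at most $3K_n+k$ affine pieces. Once $K_n\ge k$,
Lemma~\ref{lem:pieces} gives
\[
U_n\|Z_n-\Pi_kZ_n\|=\|(f_n-U_n\Pi_kZ_n)-\fs\|\ge\frac1{64K_n^2}.
\]
Suppose $U_nK_n^2\le A<\infty$ along a subsequence. The portmanteau theorem then gives
$\|Z-\Pi_kZ\|\ge1/(64A)$ almost surely, for every $k$. This is impossible, since
$\Pi_kZ\to Z$ in $L^2(P)$. Hence $U_nK_n^2\to\infty$.

\medskip\noindent\textbf{Step 3: Identification of the Limit}

Wherever $f_n\ne\bar f_n$, we have $|\bar f_n|=2$ and so $|\bar f_n-\fs|\ge1$.
Therefore
\[
\int\min(1,|Z_n|)\,dP\le\frac{\|\bar f_n-\fs\|}{U_n}+\|\bar f_n-\fs\|^2 .
\]
By Steps 1 and 2, the right side tends to zero in probability. The left side is a
continuous function of $Z_n\in L^2(P)$. Thus $\int\min(1,|Z|)\,dP=0$ almost
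surely. \qed

\section{Proof of Proposition~\ref{prop:test}}

The networks are exactly the affine functions. The ordinary least squares fit tends to
zero in probability, so it satisfies the moment constraint with probability tending to
one. On that event both versions of $\T_j[\hat f_n]$ equal $\hat\beta_j^2$, where
$\hat\beta_j$ is the $j$th fitted slope. The noise and the coordinates of $X$ are
independent and centered, with equal variances. The central limit theorem therefore
shows that $n\hat\beta_j^2$ converges in law to $\chi_1^2$. Pass to a subsequence along
which $1/(nU_n^2)\to c\in[0,\infty]$. Tightness excludes $c=\infty$, and the limit is
then $c\chi_1^2$. \qed

\section{Supporting Lemmas}

A ReLU layer can pass on a value unchanged, since $y=y_+-(-y)_+$. We use this to carry
values forward and to increase depth. Under composition, the numbers of hidden layers
add.

\begin{lemma}[Squaring]\label{lem:square}
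For integers $m,J\ge1$, a ReLU network of depth $J$ and width $m+1$ approximates $x^2$
on $[-1,1]$ with uniform error at most $m^{-2J}$. Consequently, a fixed polynomial of
degree $\nu$ on a fixed box can be approximated with uniform error $O(m^{-2J})$, using
depth at most $\nu J$ and width $O(m)$.
\end{lemma}

\begin{proof}
On $[0,1]$, let $q(y)=y(1-y)$. Let $I$ and $\tau$ be linear between the points $k/m$,
with $I(k/m)=q(k/m)$ and $\tau(k/m)=k\bmod2$. On $[k/m,(k+1)/m]$,
\[
q(y)-I(y)=\Bigl(y-\frac km\Bigr)\Bigl(\frac{k+1}m-y\Bigr)=m^{-2}q(\tau(y)).
\]
Iterating this identity gives
\[
0\le q-\sum_{l=0}^{J-1}m^{-2l}\,I\circ\tau^{\circ l}\le\frac{m^{-2J}}4 .
\]
Both $I$ and $\tau$ are linear combinations of the $m$ units $(y-k/m)_+$, $0\le k<m$.
Each term of the sum thus costs one layer, and one further unit per layer carries the
nonnegative partial sum. The first claim follows from $x^2=1-4q((1+x)/2)$.

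Rescaling and the identity $4xy=(x+y)^2-(x-y)^2$ give products of bounded numbers with
depth $J$ and error $O(m^{-2J})$. Compute the monomials in parallel, each by at most
$\nu$ successive products. All intermediate values are bounded independently of $m$,
so the total error is $O(m^{-2J})$.
\end{proof}

\begin{lemma}[Approximation Rate]\label{lem:approx}
Let Assumption~\ref{ass} hold, let $\psi$ be as in Theorem~\ref{thm:main}, and let
$D\ge D_0$. For every $H\ge1$ there is $f_0\in\F_H$ with $\|f_0\|_\infty\le B$ and
$\|f_0-\fs\|\le CH^{-s/d}$. Here and in the proof, constants depend only on $s$, $d$
and $\|\fs\|_{H^s}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Partition.}
Fix an integer $m\ge1$. Starting from $\X$, split a cube into $2^d$ equal cubes whenever
no polynomial of degree less than $s$ approximates $\fs$ on it within $m^{-s/d}$
uniformly. By \eqref{eq:sobolev}, a cube $Q$ that is split in generation $k$ satisfies
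$|\fs|_{H^s(Q)}^2\ge c\,m^{-2s/d}2^{k(2s-d)}$. The number of such cubes is therefore at
most
\[
\min\bigl\{2^{kd},\ Cm^{2s/d}2^{-k(2s-d)}\bigr\}.
\]
Sum the first bound over $2^{kd}\le m$ and the second over $2^{kd}>m$. Since $2s>d$,
both sums are $O(m)$. The process thus ends with $O(m)$ closed cubes $Q$, each carrying
a polynomial $p_Q$ within $m^{-s/d}$ of $\fs$.

Let $u_Q$ translate and rescale $Q$ onto $[0,1]^d$. On $Q$ we have
$|p_Q|\le\|\fs\|_\infty+1$. By equivalence of norms in finite dimension, the
coefficients of $p_Q$ in the variable $u_Q$ are bounded by a constant $A$. Hence
\[
p_Q(x)=\Phi(v_Q(x)),\qquad v_Q(x)=(u_Q(x),c_Q),\qquad
\Phi(u,c)=\sum_{|\alpha|<s}(c_\alpha-A)u^\alpha,
\]
where $c_Q$ has entries in $[0,2A]$. The map $v_Q$ is affine. It sends $Q$ into a fixed
box in the nonnegative orthant. The polynomial $\Phi$ has degree $\lceil s\rceil$ and
depends on neither $Q$ nor $m$.

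\textbf{Step 2: Cell Selection.}
For $Q=\prod_j[a_j,b_j]$, let $\rho_Q(x)=\sum_j\bigl((a_j-x_j)_++(x_j-b_j)_+\bigr)$.
This function vanishes on $Q$ and is positive elsewhere. Define, coordinate by
coordinate,
\[
V_\lambda(x)=\sum_Q\bigl(v_Q(x)-\lambda\rho_Q(x)\bigr)_+ .
\]
This is a ReLU network of depth two and width $O(m)$. If $x$ is interior to $Q$, then
$V_\lambda(x)=v_Q(x)$ for all large $\lambda$.

Follow $V_\lambda$ by the network for $\Phi$ from Lemma~\ref{lem:square}, with
$J=\lceil s/(2d)\rceil$. Then clip by $y\mapsto(y+B)_+-(y-B)_+-B$. The resulting network
$g_\lambda$ has depth at most $D_0$ and width $O(m)$. For $P$-almost every $x$, the point
$x$ is interior to a cube and $|\fs(x)|\le B$. At such a point,
$|g_\lambda(x)-\fs(x)|\le Cm^{-s/d}$ for all large $\lambda$. By dominated convergence,
some $\lambda$ gives $\|g_\lambda-\fs\|\le2Cm^{-s/d}$.

\textbf{Step 3: Constraint and Activation.}
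Let $f_0$ be the projection of $g_\lambda$ onto the ball $\{\|f\|^2\le M\}$ of $L^2(P)$.
It is $g_\lambda$ times a number in $(0,1]$, and it is no farther from $\fs$, which lies
in the ball. Pad its depth to $D$.

Let $b$ be a breakpoint of $\psi$, with left slope $\gamma_-$ and right slope
$\gamma_+\ne\gamma_-$. Let $b'$ be interior to a piece of slope $\gamma\ne0$. For $y$ in
a bounded interval and small $\delta>0$,
\[
\psi(b+\delta y)-\psi(b)=\delta\bigl(\gamma_-y+(\gamma_+-\gamma_-)y_+\bigr),\qquad
\psi(b'+\delta y)-\psi(b')=\delta\gamma y .
\]
All pre-activations are bounded on $\X$, so two $\psi$-units replace each ReLU exactly.
Thus $f_0$ is a $\psi$-network of width at most $C_1m$. Take
$m=\lfloor H/C_1\rfloor$. If this is zero, take $f_0=0$ and enlarge $C$.
\end{proof}

\begin{lemma}[Affine Pieces]\label{lem:pieces}
On any line, a ReLU network in $\Net_H$ has at most $(H+1)^D$ affine pieces, and its
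clipped version has at most $3(H+1)^D$. Let $P$ be uniform, and let $f$ be measurable,
with at most $K$ affine pieces on almost every line parallel to the first axis. Then
$\|f-x_1^2\|\ge1/(4K^2)$, whether or not $f$ is continuous.
\end{lemma}

\begin{proof}
On an interval where all earlier units are affine, each unit of the next layer adds at
most one breakpoint. Clipping adds at most two per interval. This proves the counts.

On an interval of length $\ell$, the minimum of $\int(y^2-a-by)^2\,dy$ over $a,b$ is
$\ell^5/180$. If at most $K$ lengths $\ell_i$ sum to $2$, convexity gives
\[
\frac12\sum_i\frac{\ell_i^5}{180}\ge\frac4{45K^4}\ge\frac1{16K^4}.
\]
Average over the remaining coordinates.
\end{proof}

\section{Key Inequalities}

The proof of Theorem~\ref{thm:main} uses only the first three results below.

\subsection{Hoeffding's Lemma}
If $\E\xi=0$ and $\xi$ takes values in an interval of length $2$, then
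\begin{equation}\label{eq:hoeffding}
\E e^{u\xi}\le e^{u^2/2}\qquad(u\in\R).
\end{equation}
When $|Y|\le1$, this applies to $\varepsilon$ given $X$. It also gives
$\cosh u\le e^{u^2/2}$.

\subsection{Warren's Bound}
Let $p_1,\dots,p_m$ be real polynomials of degree at most $k$ in $W\le m$ variables,
where $k\ge1$. As $\theta$ ranges over $\R^W$, the vector
$(\mathbf 1\{p_i(\theta)>0\})_{i\le m}$ takes at most $2(2emk/W)^W$ values
\citep[Theorem~8.3]{AB99}. Listing each polynomial $W$ times shows that, for every
$m\ge1$, the number of values is at most
\begin{equation}\label{eq:warren}
2(2emk)^W\le(11mk)^W .
\end{equation}

\subsection{Local Polynomial Approximation}
Let $s>d/2$. Every $f\in H^s(\X)$ has a continuous representative, and
$\|f\|_\infty\le C_{s,d}\|f\|_{H^s}$. Combining this embedding with the Bramble--Hilbert
lemma \citep{DS80} and rescaling gives, for each cube $Q\subset\X$ of side $\ell$,
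\begin{equation}\label{eq:sobolev}
\min_{\deg p<s}\|f-p\|_{L^\infty(Q)}\le C_{s,d}\,\ell^{\,s-d/2}|f|_{H^s(Q)} .
\end{equation}
Here $|\cdot|_{H^s}$ is the top-order seminorm, which is the Slobodeckij seminorm when
$s$ is not an integer. By its definition,
$\sum_Q|f|_{H^s(Q)}^2\le\|f\|_{H^s}^2$ for cubes with disjoint interiors.

\subsection{Results Used Only in Counterexamples}
Kronecker's theorem states that if $1,a_1,\dots,a_n$ are rationally independent, then
the points $(ka_1,\dots,ka_n)$, $k=1,2,\dots$, are dense in $\R^n/\mathbb Z^n$.

The following is the one-dimensional Lipschitz case of the main theorem of
\citet{SYZ22}. There is an absolute constant $C$ such that, for $H\ge243$ and every
$\Lambda$-Lipschitz function $\phi$ on $[-1,1]$, some ReLU network $f$ of width $H$ and
depth $31$ satisfies
\begin{equation}\label{eq:syz}
\|f-\phi\|_\infty\le\frac{C\Lambda}{H^2\log H}.
\end{equation}

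\end{document}
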